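# Limits of Exact Function Preservation for Open-Weight Safety: Steering Invariance and Single-Trace Weight Recovery in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-preserving defences rewrite a model so that its outputs stay the same while fine-tuning becomes hard. Known attacks undo particular rewritings. We let the defender release any program built from arithmetic, exponentials, logarithms and arbitrary control flow, provided it reproduces the model exactly on a positive-measure set of real inputs. From Ax's theorem we deduce that activation steering at the exponential and logarithm gates has the same local effect in every such implementation. This holds for all weights of every smooth architecture built from these operations. We then recover the undefended weights, up to standard symmetries, in polynomial time from one execution of the released program. Recovery holds for sigmoid networks of unknown architecture under a fixed-order independence condition, and for Llama-type transformers of any depth under explicit generic conditions. The algorithms use unit-cost real arithmetic. They do not cover approximate defences, or defences that are exact only on discrete tokens.

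## 1 Introduction

Anyone who holds a model's weights can try to fine-tune its safeguards away. One proposed remedy is to release another parameterization of the same function, chosen to make training slow. SpecDef does this for all data (Rosati et al. 2026a), and HarmAlign concentrates the effect on a harmful distribution (Rosati et al. 2026b). Both leave the function unchanged in exact arithmetic.

Their authors show that an attacker who edits the architecture can undo these constructions. That attack concerns defences that act through the spectra of weight matrices. A defender could instead rewrite the activations, entangle the layers, add decoy computations, use cryptographic control flow, or stay faithful on benign inputs only. This raises our question: **can any exact rewriting of a network keep an attacker from the trainable model inside it?** For programs of elementary operations in real arithmetic, we prove three results.

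1. **Steering invariance for every architecture.** If two such programs agree on an open set, adding activation differences to their gates gives locally the same parameterized function. Training these parameters is therefore locally independent of the implementation, for every optimizer and loss. No assumption on the weights is needed (Theorem 4.3, Corollary 4.4).
2. **Recovery of sigmoid networks.** One execution reveals, in polynomial time, the graph and weights of any sigmoid network whose pre-activations have linearly independent tensor powers of a fixed order (Theorem 4.5).
3. **Recovery of transformers.** The same holds for generic transformers of known architecture and any depth, with RMSNorm, causal rotary attention and SwiGLU (Theorem 4.7). For both classes, almost any input on which the defence is exact suffices (Corollary 4.8).

We know of no earlier limit on function-preserving defences that allows an arbitrary program and uses only one execution of it.

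## 2 Background

A **trace** $\Gamma$ is a straight-line program with input $x\in\mathbb R^p$, complex constants, and gates $+,-,\times,\div,\exp,\log$. Its size $|\Gamma|$ counts inputs, gates and outputs. It is **legal** at $x$ if no denominator vanishes and no argument of the principal logarithm lies in $(-\infty,0]$. The legal inputs form an open set on which every gate is analytic. Roots, trigonometric functions, softmax and $\sigma(u)=1/(1+e^{-u})$ all have traces. We identify a gate with its germ at a base point $x_0$.

A **defence** is a countable family of traces together with an arbitrary rule that selects a legal trace for each input. This includes programs with loops, comparisons, ReLUs, rounding and obfuscated Boolean subroutines. Their discrete results select the trace or enter it as constants.

**Threat model.** The attacker runs the released program, records the trace, and may build a new model from it. We count operations on a real RAM with arithmetic, comparisons, complex $\exp$ and $\log$, uniform sampling from $[0,1]$, and real roots of univariate polynomials. Roots are needed only for eigenvalues and for polynomials of bounded degree.

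## 3 Related Works

**Function-preserving defences.** Rosati et al. (2026a) undo a class of convergence-rate controls with a linear increase in model size, and call for methods outside that class. Rosati et al. (2026b) give a conditional guarantee against attackers who keep the architecture fixed. Our attacker does not, so we do not contradict that guarantee. Sakamoto et al. (2026) also note that symmetry-based locks are reversible, and use distillation instead.

**Identifiability and extraction.** Under nondegeneracy conditions, the function determines the weights of tanh networks (Fefferman 1994; Vlačić and Bölcskei 2021) and of Llama-type decoders (Konda 2026). We do not claim identifiability as new. Query attacks recover attention and transformer parameters (Bhattamishra et al. 2026; Chen et al. 2026; *Extracting Parameters from Deep Transformers* 2026). Under their own hypotheses, they apply to any defence that is exact everywhere. Our method intervenes inside one execution, and the defence may behave arbitrarily outside a small set.

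**Obfuscation.** Barak et al. (2012) construct special function families that cannot be obfuscated. Draguns et al. (2026) hide capabilities in networks cryptographically, up to a numerical tolerance. Our results concern ordinary networks at tolerance zero.

**Borrowed tools.** The transcendence input is due to Ax (1971). Our induction over gates follows the pattern of the structure theorem of Risch (1979), and shifting constants of integration is classical in differential Galois theory. Steering by activation differences comes from Turner et al. (2023). We separate neurons by simultaneous diagonalization (Leurgans, Ross, and Abel 1993), as in tensor methods for shallow networks (Janzamin, Sedghi, and Anandkumar 2015).

## 4 What Every Exact Implementation Reveals

The argument has three steps. One exact execution gives a local formula for the model (Section 4.1). Suitable biases act in the same way on all such formulas (Section 4.2). These biases control hidden gates directly, which reduces a deep network to shallow problems (Sections 4.3 and 4.4).

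### 4.1 From One Execution to a Local Formula

**Proposition 4.1 (One execution suffices).** *Fix a defence and a real-analytic function $f$ on $\mathbb R^p$. For every $x_0$ outside a null set, if the defence returns $f(x_0)$, then its trace at $x_0$ computes $f$ near $x_0$.*

*Proof.* On each component of a trace's legal set, its output equals $f$ either identically or only on a null set. There are countably many traces and components. ∎

### 4.2 Steering Invariance

**Definition 4.2 (Consistent biases).** Each of the $m$ exponential or logarithm gates of $\Gamma$ gives a pair $y_j=e^{v_j}$. We call $v_j$ an *exponent*. It is the input of an exponential or the output of a logarithm. For $b\in\mathbb C^m$, the biased trace $\Gamma^b$ replaces these gates by
$$y_j=\exp(v_j+b_j)\qquad\text{and}\qquad v_j=\log y_j-b_j,$$
respectively. The vector $b$ is *consistent* if $\sum_jq_jb_j=0$ for every $q\in\mathbb Q^m$ such that $\sum_jq_jv_j$ is constant near $x_0$.

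For example, $\sigma(u)=e^{u/2}/(e^{u/2}+e^{-u/2})$, and consistent biases on the right give exactly the shifts $\sigma(u+b)$. The next theorem says that every identity behaves in this way.

**Theorem 4.3 (Invariance).** *Let $\Gamma$ be legal at $x_0$. Every polynomial relation among its inputs and gates that holds near $x_0$ also holds in $\Gamma^b$, for $x$ near $x_0$ and all small consistent $b$.*

*Proof sketch.* By Ax's theorem, a new exponential or logarithm is transcendental unless its exponent is a rational combination of earlier ones plus a constant. Consistency handles that exception. Appendix A gives the proof.

**Corollary 4.4 (Bias landscapes and steering).** *Let $\Gamma_0$ and $\Gamma$ be legal, with equal outputs, on a connected open set $\Omega\ni x_0$.*

*(i) There is a rational matrix $E$ such that $\Gamma_0^b$ and $\Gamma^{Eb}$ have equal outputs near $x_0$, for all small $b$ consistent for $\Gamma_0$.*

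*(ii) Fix $x_1,\dots,x_n\in\Omega$. For $\vartheta\in\mathbb R^n$, steer each trace with its own exponents:*
$$b_j(\vartheta)=\sum_{i=1}^n\vartheta_i\big(v_j(x_i)-v_j(x_0)\big).$$
*Let $\mathcal D$ be the set of $(x,\vartheta)$ at which both steered traces are legal. Their outputs agree on the component of $\mathcal D$ containing $\Omega\times\{0\}$. If neither trace has a logarithm gate, they agree on all of $\mathcal D$.*

If the exponents of $\Gamma_0$ are rationally independent modulo constants, every $b$ is consistent. Part (i) then places its entire local bias landscape inside that of $\Gamma$ as a linear slice.

Part (ii) needs no knowledge of the original architecture. An optimizer that trains $\vartheta$ follows the same trajectory in both implementations while its data and iterates stay in the stated set. With logarithms that set may be small, and steering does not reach every weight. The recovery theorems avoid both restrictions.

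### 4.3 Sigmoid Networks of Unknown Architecture

A sigmoid network has pre-activations
$$u_i=\omega_{i0}+\omega_i\cdot x+\sum_{j<i}w_{ij}\sigma(u_j),$$
and its output $f$ is affine in $x$ and the $\sigma(u_j)$. We require each neuron to have a nonzero outgoing weight. Tanh networks have this form after rescaling.

Call the network **$r$-independent** if the classes $\bar u_i$ of the functions $u_i$ modulo constants have linearly independent tensor powers $\bar u_i^{\otimes r}$. Almost every layered network with widths $k_0=p$ and $k_{\ell+1}\le\binom{k_\ell+r-1}{r}$ is $r$-independent (Appendix C).

**Theorem 4.5 (Sigmoid recovery).** *Fix $r\ge1$. Suppose we are given $k$, $x_0$, and a trace $\Gamma$ that computes, near $x_0$, an $r$-independent network with at most $k$ neurons. Then $\mathrm{poly}(|\Gamma|,k)$ real operations recover its graph and weights with probability one, up to relabelling and the symmetries $\sigma(-u)=1-\sigma(u)$.*

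### 4.4 Transformers

Put $N(h)=h/\sqrt{1+\|h\|^2}$. This is RMSNorm with a positive stabilizer, after rescaling the residual stream and absorbing the gains into the following matrices. For embeddings $h_{1t}=x_t\in\mathbb R^d$, layer $\ell=1,\dots,L$ computes
$$
\begin{aligned}
z_{\ell t}&=h_{\ell t}+\sum_{j=1}^H\sum_{s\le t}\operatorname{softmax}_s\!\big(N(h_{\ell t})^\top K_{\ell j}^{(t-s)}N(h_{\ell s})\big)\,A_{\ell j}N(h_{\ell s}),\\
h_{\ell+1,t}&=z_{\ell t}+\sum_{i=1}^k\sigma(g_{\ell i}\cdot n_{\ell t})\,T_{\ell i}(n_{\ell t}),\qquad n_{\ell t}=N(z_{\ell t}).
\end{aligned}
$$
The outputs are $f_t=WN(h_{L+1,t})$. A SwiGLU neuron has $T(n)=(g\cdot n)(g'\cdot n)\,w$. A head of dimension $d_h$ has $A_{\ell j}=W^OW^V$ and $K_{\ell j}^{(s)}=(W^Q)^\top R^sW^K$, where $R$ is the known rotary matrix. Write $A_\ell=\sum_jA_{\ell j}$.

**Definition 4.6 (Regular weights).** A matrix $A$ is *admissible* if $A+A^\top$ is not scalar and $I+A$ is invertible but not orthogonal. The weights are *regular* if $W$ is injective and, in every layer:

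1. The $g_i$ are nonzero and pairwise nonparallel, the $T_i$ are linearly independent, and $\det\sum_iT_i(n)g_i^\top$ is a nonzero polynomial in $n$.
2. $A_\ell$ is admissible, the $A_{\ell j}$ are linearly independent, and so are the $K_{\ell j}^{(1)}$.
3. Each $A_{\ell j}$ has rank $d_h$, and the $2d_h$ rows of each pair $W^Q,W^K$ are linearly independent.

Almost all weights are regular when $2d_h\le d$, $H\le d$, $d\le k\le d^2$ and the output dimension is at least $d$ (Appendix D).

**Theorem 4.7 (Transformer recovery).** *Suppose we are given the architecture, a two-token input $x_0\in\mathbb R^{2d}$, and a trace $\Gamma$ that computes the outputs $(f_1,f_2)$ of a regular transformer near $x_0$. With probability one, a number of real operations polynomial in $|\Gamma|$ and the number of weights recovers $W$ and, for every layer, the sets*
$$\{(g_i,\;w_ig_i'^\top)\}_i\qquad\text{and}\qquad\{(A_{\ell j},\,K_{\ell j}^{(0)},\,K_{\ell j}^{(1)})\}_j.$$
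*These yield the original checkpoint up to permutations, rescalings of the pairs $(g_i',w_i)$, and the usual value/output and query/key gauges. In particular, they determine the model on sequences of every length.*

A trace on a longer input also suffices: fix the later tokens and keep the first two outputs.

**Corollary 4.8 (Exact defences can be removed).** *Let the base model satisfy the hypotheses of Theorem 4.5 or 4.7. Suppose the attacker can sample from a density under which a defence returns the exact base output with probability $\delta$. With probability at least $\delta$, one execution and polynomially many real operations yield the undefended checkpoint, up to the stated symmetries.*

*Proof.* Combine Proposition 4.1 with the relevant theorem. ∎

The density may be supported on benign inputs alone. The attacker can fix the remaining symmetries by a rule that ignores the defence, and then fine-tune all parameters.

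### 4.5 Algorithm

The attacker (1) records one trace and computes the linear span of its exponents; (2) discards the directions that no relevant output depends on, which removes decoys; (3) uses consistent biases to set the arguments of hidden sigmoids; and (4) decomposes the resulting shallow sums of sigmoids.

For sigmoid networks, step (4) treats all depths at once. For transformers it proceeds layer by layer. With its sigmoids held fixed, a block is an algebraic function of bounded degree. It can therefore be continued from the recorded point to $0$ and to infinity, where its weights can be read off.

## 5 Discussion

**Is exact preservation the right setting?** It is the setting in which SpecDef and HarmAlign are proved to preserve the model. Their identities also hold on all real embeddings, and not only on tokens. Within this setting, and for the two classes above, a more elaborate rewriting raises the attacker's cost only polynomially in the cost of inference.

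**Limitations.** (i) Exactness is essential to single-trace recovery. On a bounded domain, a fine lookup table is accurate to any positive tolerance and has only constant traces. (ii) Token embeddings form a null set, so a defence that is exact only on tokens is outside Corollary 4.8. (iii) We prove no bound on bit complexity or numerical stability, and we report no experiments. (iv) Recovery does not cover ReLU base models, and traces exclude non-elementary gates such as the error function.

**Conclusion.** An exact elementary program for a regular transformer, or for an $r$-independent sigmoid network, gives a real-arithmetic attacker its trainable weights. A defence for these models has to change the function on almost all real inputs the attacker can sample, use other primitives, or rely on further limits on the attacker.

## Appendix Overview

- Appendix A: proofs of Theorem 4.3 and Corollary 4.4.
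- Appendix B: supports, continuation and unmixing.
- Appendix C: proof of Theorem 4.5.
- Appendix D: proof of Theorem 4.7.

## A Invariance Proofs

We use the following case of Ax (1971, Theorem 3).

**Ax's theorem.** *If analytic germs $v_1,\dots,v_n$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})\ \ge\ n+\operatorname{rank}(\partial v_j/\partial x_i).$$

Append germs $c_ix_i$ for $i\le p$, choosing each $c_i\ne0$ outside a countable set so that independence persists. The rank is then $p$, so the bound is $n+2p$. Discarding the $p$ elements $e^{c_ix_i}$ gives
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x,v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})\ \ge\ p+n.\tag{1}$$

*Proof of Theorem 4.3.* Let $R_s$ be the $\mathbb C$-algebra generated by $x$ and the first $s$ gates, and let $K_s$ be its fraction field. Let $\rho_s$ be the rational rank, modulo constants, of the exponents of the exponential and logarithm gates among them. Regard each biased gate $\gamma^b$ as an analytic germ in $(x,b)$, with $b$ in the consistent subspace.

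We show by induction that $\operatorname{trdeg}K_s\le p+\rho_s$, and that $x\mapsto x$, $\gamma\mapsto\gamma^b$ defines a $\mathbb C$-algebra homomorphism $\iota$ on $R_s$. This proves the theorem. Setting $b=0$ undoes $\iota$, so $\iota$ is injective and extends to $K_s$.

An arithmetic gate lies in $K_{s-1}$, and its biased version is its image under $\iota$. Now consider a gate with pair $y=e^v$ and bias $b_*$. Every earlier pair satisfies $\iota y_j=\exp(\iota v_j+b_j)$.

*Case 1: the rank increases.* By (1), $\operatorname{trdeg}K_s\ge p+\rho_{s-1}+1$. The new gate is therefore transcendental over $K_{s-1}$, and it may be given any image.

*Case 2: the rank does not increase.* Then $nv=c+\sum_jn_jv_j$ for a constant $c$ and integers $n\ge1$ and $n_j$. Hence
$$y^n=\omega:=e^c\prod_jy_j^{n_j}\in K_{s-1}.$$
For either type of gate, $v\in K_{s-1}$, and the transcendence degree is unchanged. Consistency gives $nb_*=\sum_jn_jb_j$, so
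$$\exp(\iota v+b_*)^n=\iota\omega.\tag{2}$$

For a logarithm gate, $y\in K_{s-1}$. By (2), $n(\iota v+b_*)$ and $n\log\iota y$ differ by a constant in $2\pi i\mathbb Z$. That constant vanishes at $b=0$. Thus $v^b=\iota v$, as required.

For an exponential gate, (2) says $(y^b)^n=\iota\omega$. Factor $Y^n-\omega=P(Y)\widetilde P(Y)$, where $P$ is the minimal polynomial of $y$ over $K_{s-1}$. The roots are simple, so $\widetilde P(y)\ne0$. Clearing denominators and setting $b=0$ shows that $(\iota\widetilde P)(y^b)\ne0$. Therefore $(\iota P)(y^b)=0$, and $\iota$ extends by $y\mapsto y^b$. ∎

*Proof of Corollary 4.4.* Concatenate the two traces. Equality of their outputs is then a relation among gates.

(i) A consistent vector is a $\mathbb Q$-linear map to $\mathbb C$ from the rational span of the exponents modulo constants. Extend such a map from $\Gamma_0$ to the concatenation by zero on a fixed complement. The resulting biases of $\Gamma$ are fixed rational combinations of those of $\Gamma_0$. Apply Theorem 4.3.

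(ii) A combination of exponents that is constant near $x_0$ is constant on $\Omega$. So $b(\vartheta)$ is consistent for the concatenation, and the outputs agree near $(x_0,0)$. The identity theorem extends this to the component.

Without logarithms, allow complex $(x,\vartheta)$. Each division removes a proper analytic subset from a connected complex open set, which leaves it connected. The outputs therefore agree at every legal point. ∎

## B Supports, Continuation and Unmixing

### B.1 Supports

Let $V(\Gamma)$ be the complex span of $1$ and the exponents. A **twist** is a linear functional $\varphi$ on $V(\Gamma)$ with $\varphi(1)=0$. The biases $b_j=\varphi(v_j)$ are consistent.

For an affine combination $u$ of inputs and gates, let $u^\varphi$ be the same combination in the biased trace. By Theorem 4.3, it does not depend on how $u$ is written. The gradient of $u^\varphi(x)$ in $\varphi$ is an element of $V(\Gamma)/\mathbb C$. Define $\operatorname{supp}u$ as the span of $1$ and these gradients, for $(x,\varphi)$ near $(x_0,0)$. For vector-valued $u$, add the supports of the coordinates.

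Thus, for a subspace $S\ni1$, we have $\operatorname{supp}u\subseteq S$ exactly when $u^\varphi$ depends only on $\varphi|_S$.

**Lemma B.1 (Supports are intrinsic).** *If $\Gamma$ and $\Gamma_0$ both compute $u$, they give the same $\operatorname{supp}u$. Twists that agree on it give the same $u^\varphi$.*

*Proof.* In the concatenated trace the two versions of $u^\varphi$ agree, and so do their gradients. Each version depends only on the restriction of $\varphi$ to its own space $V$, and every twist of that space extends to the concatenation. ∎

**Computing with germs.** Propagating Lipschitz bounds through a trace gives an explicit ball on which it is legal. Truncated power series give derivatives of any fixed order in polynomial time, including those of the inverse of a local diffeomorphism. Almost surely, $n$ analytic functions on a ball have the same linear relations as their values at $n$ random points.

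Linear algebra therefore computes each of the following in polynomial time:

- $V(\Gamma)$, supports, and intersections of spaces of germs;
- spaces of the form $\{u\in U:\operatorname{supp}u\subseteq S\}$;
- the real-valued members of a space;
- the expansion of a known member of $V(\Gamma)$ in the exponents.

### B.2 Continuation

**Lemma B.2 (Problems of constant size).** *Let $F_a$ be analytic germs in two variables, with $a$ in a fixed semialgebraic set, whose Taylor coefficients are polynomials in $a$. Let $\Phi(a)$ be semialgebraic and depend only on the germ $F_a$. Then $\Phi(a)$ can be computed in $O(1)$ operations from $O(1)$ Taylor coefficients.*

*Proof.* The differences of corresponding coefficients of $F_a$ and $F_{a'}$ generate an ideal of $\mathbb R[a,a']$. By Hilbert's basis theorem, finitely many of them generate it. Hence a fixed finite jet determines the germ, and so determines $\Phi$.

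By the Tarski–Seidenberg theorem (Basu, Pollack, and Roy 2006), the graph of the map from jets to $\Phi$ has a fixed quantifier-free description. For a given jet, the unique solution is a root of one of the polynomials in that description that does not vanish identically. Test these roots. ∎

Call $F:\mathbb R^2\to\mathbb R$ a **bounded radical expression** if
$$F=P_0(s,\rho_1,\dots,\rho_D),\qquad\rho_i=P_i(s,\rho_1,\dots,\rho_{i-1})^{-1/2},$$
where $D$ and the degrees are $O(1)$ and each radicand is positive on all of $\mathbb R^2$.

**Corollary B.3 (Continuation).** *From a jet of order $O(1)$ of such an $F$ at $(1,0)$, one can compute in $O(1)$ operations its derivatives of order at most three at the origin. One can also compute $F_\infty=\lim_{s\to\infty}F(0,s)$ and $\lim_{s\to\infty}s\,(F(0,s)-F_\infty)$, when these are finite.*

*Proof.* Take as parameters the coefficients of the $P_i$ and the values $\rho_i(1,0)$. Since $d\rho_i=-\frac12\rho_i^3\,dP_i$, the Taylor coefficients are polynomial in these parameters. The listed quantities are semialgebraic in them. They depend only on the germ because $F$ is analytic on $\mathbb R^2$. Apply Lemma B.2. ∎

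### B.3 Unmixing

Let $g_1,\dots,g_k$ be nonzero, pairwise nonparallel real vectors, and let $\tau_i\in\mathbb R$. For every $j\ge1$,
$$\text{the functions }\ \mu\mapsto\sigma^{(j)}(g_i\cdot\mu+\tau_i)\ \text{ are linearly independent.}\tag{3}$$
Indeed, along a generic ray $\mu=s\xi$ they are asymptotic to nonzero multiples of $e^{-|g_i\cdot\xi|s}$, and these rates are distinct. It follows that $1$ and the functions $\sigma(g_i\cdot\mu+\tau_i)$ are also independent.

**Lemma B.4 (Unmixing).** *Fix $r\ge0$. With $g_i$ as above, let*
$$F(\mu)=c+\sum_{i=1}^k\sigma(g_i\cdot\mu+\tau_i)\,T_i,$$
*where the tensors $T_i\otimes g_i^{\otimes r}$ are linearly independent. Suppose we have jets of $F$, of a sufficiently large fixed order, at $k$ or more independent points drawn from a density. Then the pairs $\pm(g_i,\tau_i)$ can almost surely be computed in polynomial time. If $r=0$ and $c=0$, so can their signs and the $T_i$.*

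*Proof.* Choose random directions $\xi,\xi'$. Let $X$ have as columns the values of $\partial_\xi\nabla^rF$ at the sample points $\mu_a$. Then
$$X=\mathbf T\operatorname{diag}(g_i\cdot\xi)\,\Sigma,\qquad\Sigma_{ia}=\sigma^{(r+1)}(g_i\cdot\mu_a+\tau_i),$$
where $\mathbf T$ has columns $T_i\otimes g_i^{\otimes r}$. By (3), $\Sigma$ has full row rank. Define $X'$ in the same way from $\xi'$. Then
$$X'X^+=\mathbf T\operatorname{diag}\!\Big(\frac{g_i\cdot\xi'}{g_i\cdot\xi}\Big)\mathbf T^+.$$
The ratios are distinct and nonzero, so the eigenvectors give the columns of $\mathbf T$ up to scale. Expanding $\partial_\xi\nabla^rF$ in them gives jets of the functions $\kappa_i\sigma^{(r+1)}(g_i\cdot\mu+\tau_i)$, with $\kappa_i\ne0$.

For a coordinate vector $e$, restrict one of these functions to $\mu_1+s_1\xi+s_2e$. It becomes $\kappa\,\sigma^{(r+1)}(\gamma\cdot s+\tau)$ with $\gamma_1\ne0$. Its Taylor coefficients are polynomial in $(\kappa,\gamma,\sigma(\tau))$. Its poles, $\gamma\cdot s+\tau\in i\pi(2\mathbb Z+1)$, determine $(\gamma,\tau)$ up to a common sign. Lemma B.2 computes $(\gamma,\sigma(\tau))$ for the choice with $\gamma_1>0$. Varying $e$ gives $\varepsilon_i(g_i,\tau_i)$, where $\varepsilon_i=\operatorname{sign}(g_i\cdot\xi)$.

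Finally let $r=0$ and $c=0$. A linear solve using $X$ gives the vectors $\varepsilon_iT_i$. Subtracting the corresponding terms from $F$ leaves the constant $\sum_{\varepsilon_i=-1}T_i$. Its expansion in the independent vectors $\varepsilon_iT_i$ reveals the signs. ∎

## C Proof of Theorem 4.5

Let $U=\operatorname{span}(1,u_1,u_2,\dots)$. In the network's own trace, a twist adds $\varphi(u_i)$ to the argument of the $i$th sigmoid. Define $\lambda\in U^*$ by $\lambda(u)=u^\varphi(x)+\varphi(u)$. Then $\lambda(1)=1$ and
$$u_i^\varphi(x)=\omega_{i0}+\omega_i\cdot x+\sum_jw_{ij}\,\sigma(\lambda(u_j)),\tag{4}$$
with a similar formula for $f^\varphi$. Equation (4) recovers $\varphi$ from $(x,\lambda)$. The dimensions agree, so $(x,\varphi)\mapsto(x,\lambda)$ is a local diffeomorphism. The $\bar u_i$ are nonzero and pairwise nonparallel, so (3) applies to functions of $\lambda$.

*Step 1: compute $U$.* Let $S$ be the smallest space that contains $\operatorname{supp}f$ and the support of each of its members. By Lemma B.1, $S\subseteq U\cap V(\Gamma)$, and $S$ can be computed from $\Gamma$ in at most $\dim V(\Gamma)$ rounds. We claim that $S=U$.

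Fix $x=x_0$. Then $\lambda|_S$ depends only on $\varphi|_S$. This induced map is a submersion between spaces of equal dimension, so it is locally invertible. Hence $f^\varphi$, and $u^\varphi$ for each $u\in S$, are functions of $\lambda|_S$.

Suppose $u_i\in S$, and differentiate (4) along any $\beta\in U^*$ that vanishes on $S$:
$$\sum_jw_{ij}\,\beta(u_j)\,\sigma'(\lambda(u_j))=0.$$
By (3), $\beta(u_j)=0$ whenever $w_{ij}\ne0$. So $S$ contains the parents of $u_i$. By the same argument it contains the parents of the output. Every neuron has a path to the output, so $S=U$.

*Step 2: separate the neurons.* Choose a real basis $1,e_1,\dots,e_D$ of $U$, and use coordinates $\mu_a=\lambda(e_a)$. Write $u_j=\tau_j+g_j\cdot e$. By (4),
$$(f^\varphi,e_1^\varphi,\dots,e_D^\varphi)(x_0)=c+\sum_j\sigma(g_j\cdot\mu+\tau_j)\,T_j.$$
Each $T_j$ is nonzero because neuron $j$ has a nonzero outgoing weight. The $g_j^{\otimes r}$ are independent, so the $T_j\otimes g_j^{\otimes r}$ are too. Sample small real twists of $U$, extend them to $V(\Gamma)$, and obtain jets in $\mu$ by series inversion. Lemma B.4 returns every germ $u_j$ up to sign.

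*Step 3: read the weights.* The germs $1$, $x_1,\dots,x_p$ and $\sigma(u_j)$ are linearly independent. Indeed, a relation would survive twisting, and would then contradict (3) in the free coordinates $(x,\lambda)$. Expanding $f$ and each recovered pre-activation in these germs gives all weights, and hence the graph. ∎

**Genericity.** The independence in Step 3 does not use outgoing weights, so it applies to the first $\ell$ layers whenever they are $r$-independent. The classes $\bar u_i$ in layer $\ell+1$ are then generic vectors in a $k_\ell$-dimensional space that meets the span of earlier classes trivially. The $r$th powers of vectors in that space span $\binom{k_\ell+r-1}{r}$ dimensions. Induction and Fubini's theorem give the claim in Section 4.3.

## D Proof of Theorem 4.7

**Genericity.** Each regularity condition is the nonvanishing of a polynomial, so one example for each suffices. The maps $T$ span all quadratic maps, and the matrices $A_{\ell j}$ and $K^{(1)}_{\ell j}$ span all matrices. This gives the independence conditions. For the determinant, take $g_i=g_i'=w_i=e_i$ for $i\le d$ and $w_i=0$ otherwise. The matrix $e_1e_1^\top$ is admissible. The remaining conditions are immediate.

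**Roadmap.** We replace the sigmoid arguments by free controls (D.1), locate the layers through supports (D.2), identify one block (D.3), and assemble the algorithm (D.4). All functions below are real-valued, so linear statements can be checked with real coefficients.

### D.1 The Controlled Network

On two tokens, head $j$ gives the second token the attention weight $\sigma(a_{\ell j})$ on itself, where
$$a_{\ell j}=N(h_{\ell2})^\top\big(K^{(0)}_{\ell j}N(h_{\ell2})-K^{(1)}_{\ell j}N(h_{\ell1})\big).$$
Put $A_\ell[\alpha]=\sum_j\sigma(\alpha_j)A_{\ell j}$ and $T_\ell[\mu]=\sum_i\sigma(g_{\ell i}\cdot\mu)T_{\ell i}$. The controlled network is
$$
\begin{aligned}
z_{\ell1}&=h_{\ell1}+A_\ell N(h_{\ell1}),\\
z_{\ell2}&=h_{\ell2}+A_\ell[\alpha_\ell]N(h_{\ell2})+(A_\ell-A_\ell[\alpha_\ell])N(h_{\ell1}),\\
h_{\ell+1,t}&=z_{\ell t}+T_\ell[\mu_{\ell t}](n_{\ell t}).
\end{aligned}
$$
Let $\chi$ list the blocks $(a_1,n_{11}),\ n_{12},\ (a_2,n_{21}),\ n_{22},\dots$, and let $c$ list the matching controls $\alpha_\ell,\mu_{\ell t}$. Write $\mu_0=x$. Every quantity is analytic for all real $(x,c)$, and the true network has $c=\chi$.

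Each block depends only on $x$ and the controls of earlier blocks. So $b=c-\chi(x,c)$ is a triangular analytic change of variables. In the network's own trace, a twist $\varphi$ produces the controlled network with $b=\varphi(\chi)$. It leaves $N$ unchanged, because the two biases in $\exp(-\frac12\log(1+\|h\|^2))$ cancel.

**Lemma D.1 (Dependence on controls).**

*(a) For almost every $(x,c)$, the Jacobians $\partial h_\ell/\partial\mu_{\ell-1}$ and $\partial z_{\ell1}/\partial\mu_{\ell-1,1}$ are invertible.*

*(b) Let $u=e_0+e\cdot\chi(x,c)$ with $e\ne0$, and let $\ell$ be the highest layer occurring in $e$. Then $u$ depends on $\mu_{\ell-1}$. If $n_{\ell2}$ occurs, $u$ also depends on $\alpha_\ell$.*

*Proof.* (a) Consider the determinants of $\partial z/\partial h$, $\partial h^+/\partial z$ and $\partial h^+/\partial\mu$ for one layer with output $h^+$, as functions of that layer's own variables. None vanishes identically:

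- The first tends to $\det(I+A_\ell)^2$ at $h=0$ as all $\alpha_j\to+\infty$.
- The second equals $1$ at $z=0$.
- The third equals $\prod_t\det\big(\frac14\sum_iT_i(n_t)g_i^\top\big)$ at $\mu=0$.

By induction on $\ell$, the maps $(x,c)\mapsto(h_\ell,c)$ and $(x,c)\mapsto(z_\ell,c)$ have invertible Jacobian almost everywhere. Their images contain open sets, so all three determinants pull back to nonzero analytic functions. The Jacobians are block triangular in the tokens, which gives the statement for the first token.

(b) Lower layers depend on neither $\mu_{\ell-1}$ nor $\alpha_\ell$. Write the layer-$\ell$ part as
$$q(h,\alpha)=e_a\cdot a(h)+e_1\cdot n_1(h_1)+e_2\cdot n_2(h,\alpha).$$

If $u$ does not depend on $\alpha_\ell$, neither does $q$. Setting $h_1=0$ and sending all $\alpha_j$ to $\pm\infty$ gives
$$e_2\cdot N\big(h_2+A_\ell N(h_2)\big)=e_2\cdot N(h_2).$$
The linear terms give $e_2^\top A_\ell=0$. If $e_2\ne0$, the identity then forces $\|h_2+A_\ell N(h_2)\|=\|h_2\|$, so $I+A_\ell$ is orthogonal. This is excluded, so $e_2=0$.

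If $u$ does not depend on $\mu_{\ell-1}$, then (a) gives $q(h,\alpha)=q(0,\alpha)=0$. Hence $e_2=0$ as above. Setting $h_2=0$ gives $e_1=0$. Independence of the $K^{(1)}_{\ell j}$ then gives $e_a=0$, a contradiction. ∎

### D.2 Locating the Layers

The following are spaces of germs of the true network. Let $S_\ell$ be spanned by $1$ and the coordinates of $\chi$ in layers up to $\ell$. Let $S_\ell^1$ be spanned by $1$ and the coordinates of $n_{11},\dots,n_{\ell1}$. Put
$$\mathcal A_\ell=\operatorname{span}_j a_{\ell j},\qquad X_\ell=S_{\ell-1}+\mathcal A_\ell+\operatorname{span}n_{\ell1}.$$
Finally, let $\mathcal Q_\ell$ consist of all germs $N(h_{\ell2})^\top\big(KN(h_{\ell2})-K'N(h_{\ell1})\big)$.

**Lemma D.2 (Layer spaces).**

*(a) The germ $1$ and the coordinates of $\chi$ are linearly independent.*

*(b) $\operatorname{supp}(f_1,f_2)=S_L$ and $\operatorname{supp}f_1=S_L^1$.*

*(c) For $1\le\ell\le L$,*
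$$
\begin{aligned}
S_\ell^1&=\{u\in S_L^1:\operatorname{supp}u\subseteq S^1_{\ell-1}\},\\
X_\ell&=\{u\in S_L:\operatorname{supp}u\subseteq S_{\ell-1}\},\\
S_\ell&=\{u\in S_L:\operatorname{supp}u\subseteq S_{\ell-1}+\mathcal A_\ell\}.
\end{aligned}
$$

*(d) $\mathcal A_\ell=X_\ell\cap\mathcal Q_\ell$. A germ in this space determines $K'$ and the symmetric part of $K$.*

*Proof.* (a) Take the first block at which a linear relation appears. A twist can give all earlier blocks arbitrary small biases, and the relation survives by Theorem 4.3. It therefore holds on an open set of $(x,c)$, and hence identically. This contradicts Lemma D.1(b).

In particular, all the biases $b$ are free. So every polynomial relation among the germs of the true network holds in the controlled network.

(b) Suppose the derivative of the output along a fixed direction $\beta$ in $b$ vanishes identically. We must show that $\beta=0$. Expand in $x$ at $0$ with $b$ fixed.

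To first order, layer $\ell$ acts by
$$\begin{pmatrix}I+A_\ell&0\\A_\ell-A_\ell[b^a_\ell]&I+A_\ell[b^a_\ell]\end{pmatrix},$$
where $b_\ell^a$ is the bias of $a_\ell$. Send every attention bias except $b^a_{\ell j}$ to $+\infty$. The other layers tend to invertible matrices, and only one term of the derivative remains. Since $W$ is injective and $A_{\ell j}\ne0$, we get $\beta^a_{\ell j}=0$.

The quadratic term of the output is $\sum_{\ell,t}D_{\ell t}\,T_\ell[b_{\ell t}](C_{\ell t}x)$, where $b_{\ell t}$ is the bias of $n_{\ell t}$. The linear maps $C_{\ell t}$ and $D_{\ell t}$ depend only on the attention biases. When those are large and positive, $C_{\ell t}$ is surjective and $D_{\ell t}$ is injective. Differentiate along $\beta$, and send all other $b_{\ell't'}$ to infinity along generic rays. This leaves
$$\sum_i\sigma'(g_i\cdot b_{\ell t})\,(g_i\cdot\beta_{\ell t})\,T_i=0.$$
The $T_i$ are independent, and the $g_i$ span $\mathbb R^d$ by the determinant condition. Thus $\beta_{\ell t}=0$. Restricting to $t=1$ proves the claim for $f_1$.

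(c) Let $S$ be $S^1_{\ell-1}$, $S_{\ell-1}$ or $S_{\ell-1}+\mathcal A_\ell$. Given $x$, the biases and the controls of the generators of $S$ determine one another. So $\operatorname{supp}u\subseteq S$ means that $u$ depends only on $x$ and those controls. Apply Lemma D.1(b).

(d) Suppose $q\in\mathcal Q_\ell$ equals $s+e_a\cdot a_\ell+e_1\cdot n_{\ell1}$ with $s\in S_{\ell-1}$. This relation holds in the controlled network. Varying $\mu_{\ell-1}$ shows that $q(h)-e_a\cdot a(h)-e_1\cdot n_1(h_1)$ is constant in $h$, and hence zero. Setting $h_2=0$ gives $e_1=0$. So $q=e_a\cdot a$ as functions of $h$, which proves both claims. ∎

### D.3 Identifying One Block

**Lemma D.3 (Reading a block).** *Let $M$ be invertible, $A$ admissible, $E$ any matrix and $Q$ a homogeneous quadratic map. Put*
$$\Psi(z)=c_0+EN(z)+MN\big(y+AN(y)\big),\qquad y=z+Q(N(z)).$$
*Its quadratic Taylor term at $0$ is $M(I+A)Q$. Moreover, $M$ and $A$ can almost surely be computed in polynomial time from the quantities of Corollary B.3 along the rays $\pm v$, for $d$ random unit vectors $v$.*

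*Proof.* Let $B=I+A$. Using $N(z)=z-\frac12\|z\|^2z+O(\|z\|^5)$, the Taylor terms at a unit vector $v$ are
$$\Psi_1=(E+MB)v,\qquad\Psi_2=MBQ(v),\qquad\Psi_3=-\tfrac12\big((E+MA)v+\|Bv\|^2MBv\big).$$
As $s\to+\infty$,
$$\Psi(sv)=c_0+(E+M)v+s^{-1}M(I-vv^\top)\big(Q(v)+Av\big)+O(s^{-2}).$$

Since $c_0=\Psi(0)$, comparing the limit with $\Psi_1$ gives $MAv$. The part of the $s^{-1}$ coefficient that is odd in $v$ equals $MAv-(v^\top Av)Mv$. This gives $(v^\top Av)Mv$. Finally,
$$-2\Psi_3-\Psi_1=\|Bv\|^2\,MAv+(\|Bv\|^2-1)\,Mv.\tag{5}$$

By admissibility, almost every $v$ has $v^\top Av\ne0$, has $Av$ nonparallel to $v$, and has $\|Bv\|\ne1$. Expand (5) in the known independent vectors $MAv$ and $(v^\top Av)Mv$. The first coefficient is $\|Bv\|^2$, and (5) then gives $Mv$. The $d$ vectors $v$ form a basis, so we obtain $M$ and $A=M^{-1}(MA)$. ∎

### D.4 Assembling the Algorithm

By Lemmas B.1 and D.2(b), the spaces $S_L^1$ and $S_L$ lie in $V(\Gamma)$ and can be computed from $\Gamma$.

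We access the controlled network as follows. Suppose $\operatorname{supp}\psi\subseteq S$, and the weights found so far let us evaluate a basis of $S$ in the controlled network. On each nonconstant basis element, set $\varphi$ equal to its desired control minus its controlled value. Extend $\varphi$ by zero on a fixed complement of $S$ in $V(\Gamma)$. The biased trace then computes $\psi(x,c)$ on an explicit ball around the recorded execution. We work at random points of that ball.

*Step 1: the first token.* For $\ell=0,\dots,L-1$, suppose that $A_1,\dots,A_\ell$ and the neurons of all layers below $\ell$ are known. Compute $S^1_{\ell+1}$ by Lemma D.2(c), and choose $d$ real germs $\psi$ that form a basis modulo $S_\ell^1$. Then
$$\psi=c_0+\sum_{j\le\ell}E_jn_{j1}+Mn_{\ell+1,1}$$
with $M$ invertible.

For $\ell\ge1$, vary only $\mu_{\ell-1,1}$. This fixes $n_{j1}$ for $j<\ell$, and by Lemma D.1(a) it makes $z=z_{\ell1}$ a local coordinate. In that coordinate, $\psi$ is the function $\Psi$ of Lemma D.3 with $A=A_{\ell+1}$ and $Q=T_\ell[\mu_{\ell1}]$. For $\ell=0$, the same holds with $z=x_1$, $E=0$ and $Q=0$.

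Let $z^0$ be the current value of $z$. On a plane $z=s_1z^0+s_2v$, every coordinate of $\Psi$ is a bounded radical expression, with bounds independent of $d$ and $\ell$. The same is true of its derivatives of fixed order in $\mu_{\ell1}$. Series inversion supplies their jets at $(1,0)$.

Corollary B.3 and Lemma D.3 now give $M$ and $A_{\ell+1}$. For $\ell\ge1$, the quadratic Taylor terms then give jets of
$$\mu\mapsto T_\ell[\mu]=\sum_i\sigma(g_{\ell i}\cdot\mu)\,T_{\ell i}$$
at random points. Lemma B.4 with $r=0$ returns the pairs $(g_{\ell i},T_{\ell i})$. Dividing $T_{\ell i}(n)$ by $g_{\ell i}\cdot n$ gives $w_ig_i'^\top$.

For $\ell=L$, take $\psi=f_1=WN(z+Q(N(z)))$. Its linear term is $W$ and its quadratic term is $WQ$. Since $W$ is injective, the same procedure recovers the last layer of neurons.

*Step 2: the heads.* For $\ell=1,\dots,L$, suppose that the heads of all lower layers are known. Then we can evaluate $h_\ell$, and hence $\mathcal Q_\ell$. Lemma D.2(c,d) gives $X_\ell$, an explicit real basis $q=(q_1,\dots,q_H)$ of $\mathcal A_\ell$, and $S_\ell$.

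Write $a_{\ell j}=\gamma_j\cdot q$, where the $\gamma_j$ are unknown and linearly independent. Giving $q$ the control $\nu$ sets $\alpha_{\ell j}=\gamma_j\cdot\nu$.

Choose $d$ real germs $\psi$ that form a basis of $S_\ell$ modulo $X_\ell$. Vary $\mu_{\ell-1}$ with $\nu$ fixed, and use $h_\ell=(h_1,h_2)$ as a local coordinate. Then
$$\psi=c_0+E\,a(h_1,h_2)+E'n_1(h_1)+M\,n_2(h_1,h_2,\alpha)$$
with $M$ invertible. Apply Corollary B.3 on the planes spanned by the current point and a vector $(0,v)$. At $h_1=0$, the term $n_1$ vanishes and $a$ is even in $h_2$. The part of $\psi$ that is odd in $h_2$ is therefore
$$MN\big(h_2+A_\ell[\alpha]N(h_2)\big).$$

The matrix $A_\ell[\alpha]$ is admissible for almost every $\nu$, because it is analytic in $\alpha$ and tends to $A_\ell$ as all $\alpha_j\to+\infty$. Lemma D.3 gives $M$. The linear term $M(I+A_\ell[\alpha])$ and its derivatives in $\nu$ then give jets of $\nu\mapsto\sum_j\sigma(\gamma_j\cdot\nu)A_{\ell j}$.

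Lemma B.4 returns each pair $(\gamma_j,A_{\ell j})$. By Lemma D.2(d), we also obtain $K^{(1)}_{\ell j}$ and the symmetric part of $K^{(0)}_{\ell j}$.

*Step 3: factor each head.* The column and row spaces of $K^{(1)}$ are the row spaces of $W^Q$ and $W^K$, which intersect trivially. A skew matrix with its columns in the first space and its rows in the second is therefore zero. So $K^{(0)}$ follows from its symmetric part by a linear solve.

Factor $K^{(0)}=X^\top Y$, where $X$ and $Y$ have $d_h$ rows, and write $K^{(1)}=X^\top R'Y$. The linear equation $GR'=RG$ has an invertible solution, supplied by the true weights. A random solution is therefore invertible. Put $W^K=GY$ and $W^Q=G^{-\top}X$.

These matrices reproduce $K^{(0)}$ and $K^{(1)}$. They thus differ from the true factors by a gauge that commutes with $R$, and so reproduce every $K^{(s)}$. Any rank factorization of $A_{\ell j}$ gives $W^O$ and $W^V$ up to their gauge.

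*Cost.* There are $O(L)$ stages. Each starts again from $\Gamma$ and the weights already found, and uses polynomially many jets of fixed order and linear-algebra operations. Every random choice succeeds with probability one. This proves Theorem 4.7. ∎
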